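\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\NF}{\operatorname{NF}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\Id}{\mathrm{Id}}

\title{Operator Score Matching for Learning Energy-based\\ Latent Variable Models in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
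Score matching can be applied to nonstructural energy-based latent variable models (EBLVMs), but the existing guarantees concern stationary points and gradient bias. They do not say whether the model can be recovered. We study EBLVMs whose energy is a dense polynomial of degree $D$ in $d$ visible and $k$ continuous latent variables, with every coefficient unknown. We prove two results for all confining energies outside a proper algebraic set. First, the visible distribution determines the entire energy up to an affine change of the latent variables. This holds for all $k$ and all $d\ge2$, so two visible variables can identify any number of latent ones. Second, for fixed $k$ and $D$, the energy can be recovered from samples in time polynomial in $d$, the inverse accuracy and a condition number. In particular, the score matching objective can be minimized globally. The condition number is polynomially bounded after an inverse-polynomial random perturbation of the energy. The algorithm learns the differential operators that annihilate the visible density. It needs no partition function, posterior inference or mixing assumption.
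\end{abstract}

\section{Introduction}

An energy-based latent variable model (EBLVM) assigns the density $p(v,h)\propto e^{-E(v,h)}$ to visible variables $v$ and latent variables $h$. Learning it from samples of $v$ meets two obstacles. The partition function is intractable, and integrating out $h$ makes the usual objectives nonconvex.

Score matching (SM) \cite{hyv} removes the first obstacle. For fully visible polynomial energies it is efficient even though the partition function is NP-hard to approximate \cite{pab,smed}. Bao et al.\ \cite{bism} introduced bi-level score matching (BiSM) to extend SM to \emph{nonstructural} EBLVMs, in which $v$ and $h$ interact arbitrarily. Assuming an exact variational family and a strongly convex inner problem, they showed that BiSM reaches an approximate stationary point of the SM objective. Later work simplified the method and bounded its bias \cite{vaes}. The second obstacle remains. A stationary point may fit the data badly, and even a perfect fit might use latent variables unrelated to the true ones. We therefore ask:

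\begin{center}
\emph{Do the data determine a nonstructural EBLVM with continuous latent variables,\\ and can it be found in polynomial time without the partition function?}
\end{center}

We answer both parts positively for generic polynomial energies. Every monomial in $(v,h)$ of degree at most $D$ may appear. We assume no sparsity, conditional independence, bilinear coupling or log-concavity. Theorem~\ref{thm:id} shows that the marginal $p(v)$ determines $E$ up to substitutions $h\mapsto Ah+b(v)$ with $b$ affine, which never change the marginal. Theorem~\ref{thm:alg} recovers $E$ in polynomial time when the degree and the number of latent variables are fixed. Corollary~\ref{cor:smooth} states this for random perturbations of arbitrary confining energies. To our knowledge, neither identifiability nor efficient recovery was known for this class, even with one latent variable.

Our method, \emph{operator score matching} (OpSM), has three steps. First, $p(v)$ satisfies a linear differential equation with polynomial coefficients, whose order does not depend on $d$. Such equations make a convex quadratic loss vanish, and we prove that a small loss forces an equation to be nearly valid. Second, a valid equation determines the critical values of $h\mapsto E(v,h)$ for large $v$, and we prove that these determine $E$. Third, the equations restrict to linear subspaces. The nonconvex part of learning thus splits into polynomially many problems of constant size.

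The result has limits. The exponent of the running time depends on $k$ and $D$ and is very large, so OpSM is not a practical substitute for BiSM. We do not treat neural network energies or degenerate polynomial ones.

\section{Preliminaries}
\label{sec:pre}

Fix $k\ge1$ and an even $D\ge4$, and put $\mu=(D-1)^k$. We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|$ for the sum of the absolute values of the coefficients, and $\partial_j=\partial/\partial h_j$. The letter $C$ denotes constants depending only on $k$ and $D$.

\textbf{Polynomial EBLVMs } An \emph{energy} is a real polynomial $E$ of degree $D$ in $x=(v,h)\in\R^d\times\R^k$, where $d\ge2$. Let $F$ be its homogeneous part of degree $D$, and let $G(h)=F(0,h)$. The energy is \emph{confining} if $F(x)>0$ for real $x\ne0$. It then defines a density $p_E(v,h)\propto e^{-E(v,h)}$ with marginal $p_E(v)$. Two energies are \emph{equivalent} if
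\[
\tilde E(v,h)=E(v,Ah+b(v))+\text{const}
\]
for an invertible real matrix $A$ and a real affine map $b$. Equivalent energies have the same marginal.

\textbf{Score matching } Up to a constant, the population SM objective at $\tilde E$ is the Fisher divergence
\[
\mathcal D_{\rm Fisher}(p_E\,\|\,p_{\tilde E})=\tfrac12\,\Ex_{p_E}\big|\nabla_v\log p_E(v)-\nabla_v\log p_{\tilde E}(v)\big|^2 .
\]
It vanishes exactly when the marginals agree. BiSM has the same objective when its variational family is exact \cite[proof of Theorem 1]{bism}.

\textbf{Regular energies } A form $F(z,h)$ of degree $D$ with two visible variables is \emph{regular} if the following hold over $\C$.
\begin{itemize}
\item[(R1)] The only solution of $\nabla G(h)=0$ is $h=0$.
\item[(R2)] At each nonzero solution of $\nabla_hF=0$, the Jacobian of $\nabla_hF$ in $(z,h)$ has rank $k$.
\item[(R3)] For some $z$, the polynomial $F(z,\cdot)$ has $\mu$ distinct critical values.
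\end{itemize}
Thus the critical points form a smooth projective curve, and the critical values are as numerous as B\'ezout's theorem allows.

\begin{proposition}\label{prop:gen}
(Regularity is generic, proof in Appendix~\ref{app:reg}) The irregular real forms are the zero set of a nonzero polynomial $\disc$ in their coefficients. It can be chosen with rational coefficients.
\end{proposition}

Fix such a polynomial. For an energy with any number of visible variables, define
\[
\Delta(E)=\max_{u,u'\in[0,1]^d}\big|\disc F(z_1u+z_2u',h)\big| .
\]
We call $E$ \emph{regular} if $\Delta(E)>0$. This restricts only the terms of degree $D$, and it fails only on a proper algebraic set. We call $E$ \emph{$B$-bounded}, for $B\ge1$, if
\[
\|E\|\le B,\qquad F(x)\ge|x|^D/B\ \text{ for all real }x,\qquad \Delta(E)\ge1/B .
\]
Every confining regular energy is $B$-bounded for some $B$, which serves as its condition number.

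\section{Method}

We first replace the intractable marginal score by differential operators that can be learned from moments. We then recover the energy from these operators.

\subsection{Operator Score Matching}
\label{sec:opsm}

Let $\Theta=\sum_iv_i\,\partial/\partial v_i$. We use this derivation because it commutes with every linear substitution for $v$. Let $\cT$ be the space of operators $T=\sum_{j=0}^{\mu}c_j(v)\Theta^j$ with $\deg c_j\le D\mu^2$. The adjoint of $T$ is $T^*f=\sum_j(-\Theta-d)^j(c_jf)$. Our loss is
\begin{equation}\label{eq:loss}
J(T)=\sum_{|\beta|\le6D\mu^3}\big(\Ex[T^*v^\beta]\big)^2 .
\end{equation}
It is a convex quadratic in $T$, and it depends only on the moments of $v$ of order at most $7D\mu^3$. For a fully visible model, the normal equations of SM are moment conditions of the same kind for the first-order operators $\partial_{v_i}+\partial_{v_i}E$.

To relate $J$ to $E$, we reduce polynomials by integration by parts in $h$. Assume (R1). In each degree, take the orthogonal complement of the ideal $(\partial_1G,\dots,\partial_kG)$ in $\R[h]$, with the monomials orthonormal. These complements sum to a space $\cN$ of dimension $\mu$. Choose an orthonormal homogeneous basis $m_1=1,m_2,\dots,m_\mu$ of $\cN$, and let $\cM=\R[v]\otimes\cN$.

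For $r\in\R[v,h]$, let $\pi r$ be its projection onto $\cM$. Let $(a_j)$ be the minimum-norm solution of $r-\pi r=\sum_ja_j\partial_jG$, computed separately for each monomial in $v$ and each degree in $h$. Set
\[
Rr=\sum_j\big(\partial_ja_j-a_j\,\partial_j(E-G)\big),\qquad \NF=\pi(1+R+R^2+\cdots).
\]
The map $R$ lowers the degree in $h$ and does not raise the total degree, so the sum is finite. Iterating the identity $r=\pi r+Rr+\sum_j(a_j\partial_jE-\partial_ja_j)$ gives
\begin{equation}\label{eq:nf}
r=\NF(r)+\sum_j\big(g_j\,\partial_jE-\partial_jg_j\big),\qquad \deg\NF(r)\le\deg r,\quad\deg g_j\le\deg r-D+1 .
\end{equation}
The map $\NF$ is $\R[v]$-linear. For $r\in\cM$ and $T=\sum_jc_j\Theta^j$, define
\[
\Gamma r=\Theta r-\NF(r\,\Theta E),\qquad T(\Gamma)r=\sum_jc_j\Gamma^jr .
\]
Note that $\Gamma(fr)=(\Theta f)r+f\,\Gamma r$ for $f\in\R[v]$. If $E$ is confining, the sum in Eqn.~(\ref{eq:nf}) has conditional mean zero given $v$. Integration by parts in $v$ then gives, for all $f\in\R[v]$ and $r\in\cM$,
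\begin{equation}\label{eq:adj}
\Ex\big[f\cdot T(\Gamma)r\big]=\Ex\big[(T^*f)\cdot r\big].
\end{equation}

The $\mu+1$ elements $1,\Gamma1,\dots,\Gamma^\mu1$ lie in a free $\R[v]$-module of rank $\mu$. Their signed maximal minors are therefore the coefficients of an operator $T_E\in\cT$ with $T_E(\Gamma)1=0$. By Eqn.~(\ref{eq:adj}), $J(T_E)=0$. We will show that $T_E$ determines $E$, which leads to our first result.

\begin{theorem}\label{thm:id}
(Identifiability, proof in Appendix~\ref{app:id}) Let $E$ and $\tilde E$ be confining energies with the same $d$, $k$ and $D$, and let $E$ be regular. If $p_E(v)=p_{\tilde E}(v)$, then $E$ and $\tilde E$ are equivalent. If $\tilde E$ is also regular, it suffices that the moments of $v$ agree up to order $7D\mu^3$.
\end{theorem}

The first statement places no regularity assumption on $\tilde E$. Hence every global minimizer of the population SM objective has the true latent variables and the true posterior, up to the affine map.

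\subsection{Polynomial-Time Optimization for OpSM}
\label{sec:alg}

Let $\hat J$ be Eqn.~(\ref{eq:loss}) evaluated on empirical moments. For a small $\delta>0$, the approximate annihilators form the ellipsoid
\[
\cK=\{T\in\cT:\ |T|^2+\delta^{-2}\hat J(T)\le1\}.
\]
For a linear map $\iota:\R^n\to\R^d$, write $(E\circ\iota)(z,h)=E(\iota z,h)$ and $T\circ\iota=\sum_j(c_j\circ\iota)\Theta^j$. The constructions of Section~\ref{sec:opsm} commute with $\iota$, whether or not $\iota$ is injective. In particular, $T_E\circ\iota=T_{E\circ\iota}$. We say that an energy $\tilde E$ with $n$ visible variables \emph{passes the test for $\iota$} if
\[
\big\|(T\circ\iota)(\tilde\Gamma)1\big\|\le\tau\qquad\text{for all }T\in\cK ,
\]
where $\tilde\Gamma$ is built from $\tilde E$ and $\tau$ is a tolerance.

To combine different subspaces we must fix the latent coordinates. Call an energy \emph{centered} if it has no constant term and, for each monomial in $v$, its part of degree $D-1$ in $h$ is orthogonal to every $\partial_jG$. The shift $h\mapsto h+b(v)$ changes this part by $b(v)\cdot\nabla G$. So for each invertible $A$, a unique affine shift centers $E(v,Ah)$ once the constant is dropped. Denote the result by $E^A$. The centered energies equivalent to $E$ are exactly the $E^A$, and $(E\circ\iota)^A=E^A\circ\iota$.

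For $n\in\{2,3\}$ and $s\ge2$, let $\cY^n_s$ be the compact set of centered energies $\tilde E$ with $n$ visible variables such that
\[
\|\tilde E\|\le s,\qquad \tilde G(h)\ge|h|^D/s,\qquad |\disc\tilde F_{12}|\ge1/s .
\]
Here $\tilde F_{12}$ is the restriction of $\tilde F$ to $(z_1,z_2,h)$. Algorithm~\ref{alg} searches these sets, whose dimension does not depend on $d$.

\begin{algorithm}[h]
\caption{Operator score matching}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Samples of $v$, and parameters $s_1,s_2,\eta,\tau,\delta$ that are fixed powers of $dB/\varepsilon$
\STATE Compute $\cK$ from the empirical moments
\STATE Draw $u,u'$ uniformly from $[0,1]^d$, and set $\iota_*(z)=z_1u+z_2u'$
\STATE Find $\hat E_*\in\cY^2_{s_1}$ that passes the test for $\iota_*$
\FOR{each $a\in\mathbb N^d$ with $\sum_ia_i\le D$}
\STATE Set $\iota_a(z)=z_1u+z_2u'+z_3a$
\STATE Find $\hat E_a\in\cY^3_{s_2}$ that passes the test for $\iota_a$ and has $\|\hat E_a|_{z_3=0}-\hat E_*\|\le\eta$
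\ENDFOR
\STATE Return the energy $\hat E$ interpolated from the values $\hat E(a,h)\approx\hat E_a((0,0,1),h)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
(Polynomial-time learning, proof in Appendix~\ref{app:alg}) Let $E$ be $B$-bounded and let $0<\varepsilon<1/2$. Algorithm~\ref{alg} uses $(dB/\varepsilon)^C$ independent samples of $v$ and time $(dB/\varepsilon)^C$. With probability at least $1-\varepsilon$, it returns a confining energy $\hat E$ such that, for some $E'$ equivalent to $E$,
\[
\|\hat E-E'\|\le\varepsilon,\qquad
\mathcal D_{\rm Fisher}(p_E\,\|\,p_{\hat E})\le\varepsilon,\qquad
\mathrm{KL}\big(p_{E'}(v,h)\,\|\,p_{\hat E}(v,h)\big)\le\varepsilon .
\]
\end{theorem}

The second bound says that $\hat E$ minimizes the SM objective globally, up to $\varepsilon$. By the chain rule, the third bound controls the KL errors of both the marginal and the posterior. A small perturbation supplies the assumption on $\Delta$.

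\begin{corollary}\label{cor:smooth}
(Smoothed learning, proof in Appendix~\ref{app:smooth}) Let $E_0$ be any energy with $\|E_0\|\le B$ and $F_0(x)\ge|x|^D/B$. Let $0<\sigma\le1/(2B(d+k)^{D/2})$. Obtain $E$ by adding independent uniform variables on $[-\sigma,\sigma]$ to the coefficients of degree $D$. Then the conclusions of Theorem~\ref{thm:alg} can be achieved for $E$ with $(dB/(\sigma\varepsilon))^C$ samples and time, with probability at least $1-2\varepsilon$.
\end{corollary}

\section{Related Work}

Early versions of SM with latent variables need a tractable posterior \cite{swe} or exponential family structure \cite{ver}. General EBLVMs have been trained with variational posteriors \cite{bism,vaes,vnce,giv} and with particles \cite{tang}. We know of no polynomial-time recovery guarantee for these methods.

The closest learning guarantees are for fully visible polynomial energies. Pabbaraju et al.\ \cite{pab} bound the asymptotic error of SM, and Smedira et al.\ \cite{smed} give finite-sample bounds. There the objective is quadratic in the energy. The family in \cite{pab} fixes $F=\sum_ix_i^D$. Hiding coordinates in that family gives an irregular model, so our results apply to its perturbations.

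With discrete latent variables, there are algorithms for Gaussian mixtures \cite{mv,bs,bak}, for mixtures of exponential families \cite{sood}, and for classes of restricted Boltzmann machines \cite{bkm,gkk}. With continuous ones, Chen et al.\ \cite{cllz} learn smoothed polynomial transformations of a Gaussian. The moment methods of \cite{mv,bs,bak,cllz} use moments that are explicit polynomials in the parameters. Our moments are intractable integrals, and we use only the linear relations among them. Identifiability results for nonlinear models include \cite{ice}, which conditions on an additional observed variable, and \cite{kiv}, which uses piecewise affine decoders and mixture priors.

Several tools are borrowed. Finding an annihilating operator from moments by linear algebra appears in Batenkov \cite{bat} and in \cite{lp,bjl}. Our ellipsoid test resembles the MUSIC method \cite{music}. Holonomic equations have been used to compute normalizing constants \cite{hgm}. The map $\NF$ is a Griffiths--Dwork reduction, and $\Gamma$ is the Gauss--Manin connection of a twisted de Rham complex \cite{gri,sab}. Reading exponential growth rates from a differential system is classical \cite{was}. Lemma~\ref{lem:torelli} is in the spirit of generic Torelli theorems \cite{don} and of the recovery of a covering from its branch locus \cite{kul}. The new parts are that lemma, the stable detection of annihilators from moments of dimension-independent order, and the resulting algorithm.

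\section{Examples}

We report no experiments, but two examples illustrate the statements.

Let $k=1$ and $E=U(v)+h^4/4-c(v)h$, where $c$ is a cubic form and the quartic polynomial $U$ makes $E$ confining. Then $p_E(v)\propto e^{-U(v)}\Psi(c(v))$, where $\Psi(t)=\int e^{th-h^4/4}dh$ satisfies $\Psi'''=t\Psi$. With $P=(\Theta+(\Theta U))/3$, this gives
\[
\big(P(P-1)(P-2)-c^4\big)\,p_E=0 .
\]
The latent variable has disappeared, and the order is $\mu=3$ in every dimension. The energy is regular whenever $c$ is nonzero and square-free. In that case Theorem~\ref{thm:id} determines it among all confining quartic energies with one latent variable.

Some nondegeneracy assumption is necessary. If $E=U(v)+V(h-b(v))$ with $b$ affine, then $p_E(v)\propto e^{-U(v)}$, and the data reveal nothing about $V$.

\section{Conclusion and Discussion}

Generic polynomial EBLVMs are identifiable from their visible variables. For a fixed degree and a fixed number of latent variables, they can also be learned in polynomial time. The latent variables are removed by raising the order of the differential operator in score matching.

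Two questions remain open. For fixed $k$ the posterior is a low-dimensional integral, so our theorem overcomes nonconvexity and the partition function, but not the cost of inference when $k$ is large. It would be valuable to let $k$ grow with $d$. We also do not know whether the Fisher divergence can be minimized efficiently for irregular energies, whose parameters need not be identifiable.

\section*{Broader Impact}

This work is theoretical. It shows when the latent variables of a fitted EBLVM are determined by the data. That conclusion assumes a correctly specified model and should not be used to interpret the latent variables of a misspecified one.

\appendix
\section{Proofs and Derivations}

\subsection{Some Mathematical Preliminaries}

Put $N=dB/\varepsilon$. A quantity is \emph{tame} if it is at most $N^C$, and $\Lambda$ denotes a tame number that may change from line to line. A degree is \emph{bounded} if it is at most $C$. We use the following published facts.

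\begin{itemize}
\item[(F1)] Let $P\ne0$ be a real polynomial of degree at most $e$ on a cube in $\R^n$. The fraction of the cube on which $|P|\le\lambda\max|P|$ is at most $4n\lambda^{1/e}$ \cite{bg}.
\item[(F2)] If $n$ forms in $n$ variables have only the trivial common complex zero, they form a regular sequence, and the Hilbert series of the quotient depends only on their degrees. A complete intersection whose Jacobian has full rank outside a subset of codimension at least two is normal \cite[Chapters 17--18]{eis}.
\item[(F3)] Sets defined by first-order formulas over $\R$ are semialgebraic. A positive semialgebraic function of $s$ exceeds some fixed power of $1/s$ for all large $s$ \cite[Chapter 2]{bcr}. For a formula of fixed shape with rational coefficients, a point of the set it defines can be found, if one exists, in time polynomial in the bit length. The same holds for algebraic coefficients of bounded degree \cite{bpr}.
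\end{itemize}

By (F2), on the set where (R1) holds, the linear systems defining $\NF$ have constant rank. In any bounded degree, $\NF$ and $\Gamma$ therefore depend continuously and semialgebraically on $E$. Determinants in the basis $(m_l)$ are independent of that basis up to sign, so their norms are also continuous and semialgebraic.

The next lemma is a form of the {\L}ojasiewicz inequality. We apply it only in dimensions determined by $k$ and $D$.

\begin{lemma}\label{lem:loj}
Let $(Y_s)_{s\ge2}$ be an increasing semialgebraic family of compact sets. Let $f,g\ge0$ be semialgebraic on their union, with $f$ continuous and $g$ upper semicontinuous. Suppose that $f=0$ implies $g=0$. Then for some constant $c$, the conditions $y\in Y_s$ and $f(y)\le s^{-c}$ imply $g(y)<1/s$.
\end{lemma}
\begin{proof}
Let $m(s)$ be the minimum of $\min(f,1)$ on the compact set $\{y\in Y_s:g(y)\ge1/s\}$, or $1$ if this set is empty. The function $m$ is positive, nonincreasing and semialgebraic. By (F3), $m(s)>s^{-c}$ for all $s\ge2$ when $c$ is large enough.
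\end{proof}

Taking $g=1$ shows that a positive continuous semialgebraic function is at least $s^{-c}$ on $Y_s$. Likewise, a continuous semialgebraic function is at most $s^c$ there.

\begin{lemma}\label{lem:mom}
Suppose that $\|E\|\le\Lambda$ and $F\ge|x|^D/\Lambda$. For bounded $j$, and for polynomials $w$ of bounded degree,
\[
\Ex|x|^j\le\Lambda,\qquad \Ex[|h|^j\mid v]\le\Lambda(1+|v|)^C,\qquad \|w\|^2\le\Lambda\,\Ex w^2 .
\]
\end{lemma}
\begin{proof}
Euler's identity and Young's inequality give $x\cdot\nabla E\ge|x|^2-\Lambda$. Integration by parts gives $\Ex[|x|^{2j}\,x\cdot\nabla E]=(d+k+2j)\Ex|x|^{2j}$. The first bound follows by induction. The second follows in the same way from $h\cdot\nabla_hE\ge|h|^2-\Lambda(1+|v|)^D$.

By Taylor's formula, the coefficient of $x^\alpha$ in $w$ equals $\sum_\beta(-x)^\beta\partial_x^{\alpha+\beta}w(x)/(\alpha!\,\beta!)$ for every $x$. Take expectations and repeatedly apply
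\[
\Ex[f\,\partial_{x_i}w]=\Ex[w\,(f\,\partial_{x_i}E-\partial_{x_i}f)] .
\]
The coefficient becomes $\Ex[wH_\alpha]$ for a polynomial $H_\alpha$ of bounded degree and tame norm. Cauchy--Schwarz and the first bound finish the proof.
\end{proof}

\subsection{Regular Energies and Proof of Proposition~\ref{prop:gen}}
\label{app:reg}

Let $E$ have $n\ge2$ visible variables. It need not be confining. Put
\[
\cI=(\partial_1F,\dots,\partial_kF)\subset\C[v,h],\qquad \cA=\C[v,h]/\cI .
\]
Under (R1), the forms $\partial_1F,\dots,\partial_kF,v_1,\dots,v_n$ are a regular sequence. Hence $\cA$ is a free graded $\C[v]$-module with basis $m_1,\dots,m_\mu$. Let $\chi(v,\lambda)$ be the characteristic polynomial of multiplication by $F$ on $\cA$. Its roots are the critical values of $F(v,\cdot)$, counted with multiplicity.

Call $E$ \emph{primitive} if (R1) holds and $\chi$ is irreducible over $\C(v)$. Then $\cA\otimes\C(v)$ is a field of degree $\mu$ generated by $F$, and $\cA$ is a domain. Let $\K$ be an algebraic closure of $\C(v)$. Over $\K$, a primitive energy has $\mu$ critical points of $F(v,\cdot)$. They are nondegenerate and have distinct values.

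\begin{lemma}\label{lem:normal}
If $E$ is regular, then $E$ is primitive and $\cA$ is a normal domain.
\end{lemma}
\begin{proof}
Since $\Delta(E)>0$, the form $F$ is regular on some two-dimensional subspace $L$ of the visible space. In particular (R1) holds, and $\cI$ defines a complete intersection of dimension $n$. The points of this variety where the Jacobian has rank less than $k$ form a cone. By (R2), the cone meets $L_\C\times\C^k$ only at the origin, so its dimension is at most $n-2$. By (F2), $\cA$ is normal. Every component of the variety contains the origin, so $\cA$ is a domain.

Thus $\cA\otimes\C(v)$ is a field, and $\chi$ is a power of the minimal polynomial of $F$. By (R3), $\chi$ has distinct roots, so it is irreducible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
Conditions (R1) and (R2) are Zariski open by projective elimination. Where (R1) holds, the coefficients of $\chi$ are regular functions of $F$, and (R3) says that the discriminant of $\chi$ in $\lambda$ is not identically zero. So the irregular forms are an algebraic set, defined over $\mathbb Q$. Let $\disc$ be the sum of the squares of its defining polynomials.

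It remains to exhibit a regular real form. Take $F=\sum_j(h_j^D/D-c_j(z)h_j)$, where the $c_j$ are real binary forms of degree $D-1$ with square-free product. Condition (R1) is clear. A nonzero solution of $h_j^{D-1}=c_j(z)$, $j=1,\dots,k$, has $z\ne0$. So at most one $c_j$ vanishes there, and that one has nonzero gradient. All other rows of the Jacobian have the nonzero entry $(D-1)h_j^{D-2}$ in their own column. This gives (R2).

The critical values are $(1/D-1)\sum_jc_j(z)h_j$. Fix $z$ with all $c_j(z)\ne0$, so that each summand takes $D-1$ distinct values. After multiplying the $c_j$ by sufficiently rapidly increasing constants, all $\mu$ sums are distinct. This gives (R3).
\end{proof}

\subsection{Moments Detect the Annihilating Operators}

For $r\in\cM$, define the Wronskian
\[
w(r)=\det\big(r,\Gamma r,\dots,\Gamma^{\mu-1}r\big)\in\R[v],
\]
computed in the basis $(m_l)$. The leading coefficient of $T_E$ is $\pm w(1)$.

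\begin{lemma}\label{lem:cyc}
If $E$ is primitive and $r\ne0$, then $w(r)\ne0$.
\end{lemma}
\begin{proof}
Let $e$ be the total degree of $r$, and let $\bar r$ be its top homogeneous part. Since $(m_l)$ is a basis of $\cA$, we have $\bar r\ne0$ in $\cA$. The top part of $\Theta E$ is $DF-h\cdot\nabla_hF$, which equals $DF$ in $\cA$. By Eqn.~(\ref{eq:nf}) and induction, $\Gamma^jr$ has degree at most $e+jD$, and its part of that degree represents $(-DF)^j\bar r$ in $\cA$.

The coefficient of $m_l$ in $\Gamma^jr$ has degree at most $e+jD-\deg m_l$. So the part of $w(r)$ of degree $\sum_{j<\mu}(e+jD)-\sum_l\deg m_l$ is the determinant of the elements $(-DF)^j\bar r$, $0\le j<\mu$. These are independent over $\C(v)$, because $F$ generates a field of degree $\mu$ and $\bar r\ne0$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $E$ be confining and satisfy (R1). Let $T\in\cT$ and $w=w(T(\Gamma)1)$. If $J(T)=0$, then $w=0$. Moreover, suppose that Lemma~\ref{lem:mom} applies, that $\|T\|$ is tame, and that $\NF$ has tame norm in bounded degrees. Then $\|w\|^4\le\Lambda J(T)$.
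\end{lemma}
\begin{proof}
Put $r=T(\Gamma)1$, which has degree at most $2D\mu^2$. By Cramer's rule, there is an operator $Q=\sum_{j<\mu}q_j(v)\Theta^j$ with $Q(\Gamma)r=w\cdot1$. The $q_j$ are cofactors of the matrix defining $w$. Both they and $w$ have degree at most $3D\mu^3$. Two applications of Eqn.~(\ref{eq:adj}) give
\[
\Ex w^2=\Ex[w\cdot Q(\Gamma)r]=\Ex[(Q^*w)\,r]=\Ex[T^*Q^*w]\le\|Q^*w\|\,J(T)^{1/2},
\]
where the last step uses $\deg Q^*w\le6D\mu^3$. This proves the first claim. Under the additional assumptions $\|Q^*w\|$ is tame, and Lemma~\ref{lem:mom} gives the second.
\end{proof}

\subsection{The Annihilating Operator Determines the Energy}

We will use three facts about a primitive energy. Fix a critical point $y\in\K^k$ of $F(v,\cdot)$.
\begin{itemize}
\item[(a)] A polynomial vanishes at $(v,y)$ exactly when it lies in $\cI$. Indeed, $\cA$ is a domain that is finite over $\C[v]$, so evaluation embeds it in $\K$.
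\item[(b)] The ideal $\cI$ contains no nonzero form of degree less than $D-1$. In particular, $v_1,\dots,v_n,y_1,\dots,y_k$ are linearly independent over $\C$.
\item[(c)] The forms $\partial_jF$ are linearly independent, by (R1), and they span $\cI$ in degree $D-1$.
\end{itemize}

\begin{lemma}\label{lem:rigid}
Let $E$ be primitive. If $E(v,Ah+Mv+b)=E(v,h)+\text{const}$ with complex $A,M,b$ and $A$ invertible, then $A=\Id$, $M=0$ and $b=0$.
\end{lemma}
\begin{proof}
The substitution $h\mapsto Ah+Mv$ preserves $F$. So $Ay+Mv$ is a critical point with the same value as $y$, and it must equal $y$. By (b), $A=\Id$ and $M=0$. The terms of degree $D-1$ then give $b\cdot\nabla_hF=0$, so $b=0$ by (c).
\end{proof}

\begin{lemma}\label{lem:torelli}
Let $E$ be regular and $\tilde E$ primitive, with the same variables and degree. If $T_E(\tilde\Gamma)1=0$, then $E$ and $\tilde E$ are equivalent.
\end{lemma}
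\begin{proof}
\emph{Step 1: a map between the two systems.}
Extend scalars to $\C(v)$. By Lemmas~\ref{lem:normal} and~\ref{lem:cyc}, $w(1)\ne0$, so $1,\Gamma1,\dots,\Gamma^{\mu-1}1$ is a basis of $\cM$. Define a $\C(v)$-linear map $\Phi:\cM\to\tilde\cM$ by $\Phi(\Gamma^j1)=\tilde\Gamma^j1$ for $j<\mu$. The relations $T_E(\Gamma)1=0$ and $T_E(\tilde\Gamma)1=0$ have nonzero leading coefficient, so this formula also holds for $j=\mu$. By the Leibniz rule, $\Phi\Gamma=\tilde\Gamma\Phi$. Also $\Phi\ne0$, since $\Phi1=1$.

\emph{Step 2: two critical values agree up to a bounded term.}
Embed $\C(v)$ in the Laurent series field $\K((1/t))$ by $f(v)\mapsto f(tv)$. Then $\Theta$ becomes $\vartheta=t\,d/dt$. We write $O(t^e)$ for a series containing no power of $t$ above $e$.

Let $y^{(1)},\dots,y^{(\mu)}$ be the critical points of $F(v,\cdot)$. By Hensel's lemma, each lifts uniquely to a critical point $h^{(i)}=ty^{(i)}+O(1)$ of $E(tv,\cdot)$. Put $\varphi_i=E(tv,h^{(i)})$. Since $h^{(i)}$ is critical, $\vartheta\varphi_i=(\Theta E)(tv,h^{(i)})$.

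Let $e_l=\deg m_l$. The evaluation matrix $S=(m_l(h^{(i)}))_{i,l}$ factors as $S=S_0\operatorname{diag}(t^{e_l})$. The constant term of $S_0$ is $(m_l(y^{(i)}))$. It is invertible, because $(m_l)$ is a basis of the functions on these $\mu$ points. Hence $S_0$, $S_0^{-1}$ and $(\vartheta S)S^{-1}$ are all $O(1)$.

Apply Eqn.~(\ref{eq:nf}) to $m_l\Theta E$ and evaluate at $(tv,h^{(i)})$. The terms $g_j\partial_jE$ vanish, and each $\partial_jg_j$ has degree at most $e_l$. Therefore
\[
\NF(m_l\Theta E)(tv,h^{(i)})=(\vartheta\varphi_i)\,m_l(h^{(i)})+O(t^{e_l}).
\]
Use the values at the $h^{(i)}$ as coordinates on $\cM\otimes\K((1/t))$. The preceding estimates show that in these coordinates
\[
\Gamma=\vartheta-\operatorname{diag}(\vartheta\varphi_i)+H,\qquad H=O(1).
\]
The same holds for $\tilde\Gamma$. If $P$ is the matrix of $\Phi$ in these coordinates, the relation $\tilde\Gamma\Phi=\Phi\Gamma$ reads
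\[
(\vartheta\tilde\varphi_{i'}-\vartheta\varphi_i)\,P_{i'i}=(\vartheta P+\tilde HP-PH)_{i'i}.
\]
Choose a nonzero entry $P_{i'i}$ whose degree in $t$ is largest. The right side has at most that degree, so $\vartheta(\tilde\varphi_{i'}-\varphi_i)=O(1)$. Thus
\begin{equation}\label{eq:crit}
\tilde\varphi_{i'}-\varphi_i=O(1).
\end{equation}
Write $y=y^{(i)}$ and $\tilde y=\tilde y^{(i')}$.

\emph{Step 3: the top forms agree.}
The coefficient of $t^D$ in Eqn.~(\ref{eq:crit}) gives $F(v,y)=\tilde F(v,\tilde y)=:\zeta$. Both energies are primitive, so $\C(v,y)=\C(v,\zeta)=\C(v,\tilde y)$. The ring $\C[v,y]\cong\cA$ is normal and finite over $\C[v]$, so it is the integral closure of $\C[v]$ in this field. The coordinates of $\tilde y$ are integral over $\C[v]$, and therefore lie in $\C[v,y]$.

The derivation $\Theta$ extends uniquely to this field. On both $\C[v,y]$ and $\C[v,\tilde y]$ the extension must be the derivation that multiplies a homogeneous element by its degree. Thus $\Theta\tilde y=\tilde y$, so $\tilde y$ has degree one in $\C[v,y]$. This means that $\tilde y=Ay+Mv$ for complex matrices $A,M$. Fact (b) for $\tilde E$ shows that $A$ is invertible.

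Replace $\tilde E$ by $\tilde E(v,Ah+Mv)$, allowing complex coefficients for now. Critical values are unchanged, and $\tilde y=y$. By (a), $F-\tilde F=\sum_j\ell_j\,\partial_jF$ with linear forms $\ell_j$. Differentiate in $h$ and evaluate at $(v,y)$, which is critical for both forms. This gives
\[
\nabla_h^2F(v,y)\,\ell(v,y)=0 .
\]
The Hessian is invertible, so $\ell(v,y)=0$, and $\ell=0$ by (b). Hence $\tilde F=F$.

\emph{Step 4: the lower terms agree.}
Suppose that $\tilde E-E$ has degree $e$ with $1\le e\le D-1$, and let $\varrho$ be its top part. The two critical points lifting $y$ differ by $O(t^{e-D+1})$, because the Hessian is $t^{D-2}$ times a matrix with invertible constant term. Moving from one to the other changes $E$ by $O(t^{2e-D})$, which is $O(t^{e-1})$. Consequently,
\[
\tilde\varphi_{i'}-\varphi_i=t^e\varrho(v,y)+O(t^{e-1}).
\]
By Eqn.~(\ref{eq:crit}) and (a), $\varrho\in\cI$. By (b) and (c), $e=D-1$ and $\varrho=b\cdot\nabla_hF$ for a constant vector $b$. Replace $\tilde E$ by $\tilde E(v,h-b)$. This preserves Eqn.~(\ref{eq:crit}) and lowers the degree of the difference to at most $D-2$. The same argument now shows that the difference is constant.

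We have found a complex affine substitution carrying the original $\tilde E$ to $E$ plus a constant. Both energies are real, so the conjugate substitution does the same. By Lemma~\ref{lem:rigid} the two substitutions coincide, and hence they are real.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}
\label{app:id}

Suppose first that $\tilde E$ is primitive and that the moments agree up to order $7D\mu^3$. By Lemma~\ref{lem:normal}, this covers regular $\tilde E$. The two models have the same loss $J$, and $J(T_E)=0$. Lemmas~\ref{lem:key} and~\ref{lem:cyc}, applied to $\tilde E$, give $T_E(\tilde\Gamma)1=0$. Lemma~\ref{lem:torelli} gives the equivalence.

It remains to show that equality of the marginals forces $\tilde E$ to be primitive. Substituting $h=ty$ and applying Laplace's principle gives, for real $v$,
\[
\lim_{t\to\infty}-t^{-D}\log p_E(tv)=\min_hF(v,h).
\]
So $\min_hF(v,h)=\min_h\tilde F(v,h)$ for every real $v$. This number is a critical value of both forms. Hence the complex variety
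\[
\{(v,h):\ \nabla_h\tilde F=0,\ \ \chi(v,\tilde F)=0\}
\]
projects onto a set containing $\R^d$. Its generic fiber is therefore nonempty, so some root of $\chi$ is a critical value of $\tilde F(v,\cdot)$ over $\K$. Since $\chi$ is irreducible, all $\mu$ roots are critical values, by conjugation.

Homogenize the $k$ equations $\nabla_h\tilde F=0$ in the projective space $\mathbb P^k(\K)$. Each has degree $q=D-1$. For a projective algebraic set, consider the sum of $q^{\dim Z}\deg Z$ over its irreducible components $Z$. By B\'ezout's theorem, this sum does not increase when we intersect with a hypersurface of degree $q$. It equals $q^k=\mu$ for the whole space, so it is at most $\mu$ for our solution set.

The polynomial $\tilde F(v,\cdot)$ is constant on each component of its affine critical set. So at least $\mu$ components meet the affine space. Since $q>1$, the solution set consists of exactly $\mu$ affine points. There is no solution at infinity, which is (R1) for $\tilde G$. The $\mu$ critical values are the roots of $\chi$, so $\tilde\chi=\chi$ and $\tilde E$ is primitive. \qed

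\subsection{Proof of Theorem~\ref{thm:alg}}
\label{app:alg}

\emph{Step 1: stability in constant dimension.}
There is a constant $C$ such that the following hold for all $s\ge2$. Here $E_1,E_2\in\cY^n_s$, and $\Gamma_2$ is built from $E_2$.
\begin{itemize}
\item[(i)] Let $n\in\{2,3\}$, and let $r$ lie in the module $\cM$ of $E_1$, with $\deg r\le2D\mu^2$ and $\|r\|\le s$. If $\|w(r)\|\le s^{-C}$, then $\|r\|<1/s$.
\item[(ii)] Let $n=2$. If $\|T_{E_1}(\Gamma_2)1\|\le s^{-C}$, then $\inf_A\|E_2-E_1^A\|<1/s$.
\item[(iii)] Let $n=3$. If $\|T_{E_1}(\Gamma_2)1\|+\|(E_2-E_1)|_{z_3=0}\|\le s^{-C}$, then $\|E_2-E_1\|<1/s$.
\end{itemize}
Each follows from Lemma~\ref{lem:loj} and the corresponding exact statement. For (i), that statement is Lemma~\ref{lem:cyc}. For (ii), it is Lemma~\ref{lem:torelli}; the infimum is upper semicontinuous, being an infimum of continuous functions. For (iii), Lemma~\ref{lem:torelli} gives $E_2=E_1^A$. Lemma~\ref{lem:rigid}, applied on $z_3=0$, gives $A=\Id$. Since $E_1$ is centered, $E_2=E_1$.

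\emph{Step 2: the random plane.}
By (F1) and $\Delta(E)\ge1/B$, with probability at least $1-\varepsilon/2$ we have $|\disc(F\circ\iota_*)|\ge1/\Lambda$. Assume this event. We claim that for each tame $\beta\ge1$ there is a tame $s(\beta)\ge2$ with the following property. Whenever $|A|,|A^{-1}|\le\beta$,
\begin{equation}\label{eq:class}
\|E^A\|\le s(\beta),\qquad F^A\ge\frac{|x|^D}{s(\beta)},\qquad E^A\circ\iota_*\in\cY^2_{s(\beta)},\qquad E^A\circ\iota_a\in\cY^3_{s(\beta)} .
\end{equation}
To see this, write $G^A(h)=G(Ah)$. Evaluating at $b/|b|$ and using Euler's identity shows that $\|b\cdot\nabla G^A\|\ge|b|/\Lambda$ for all $b\in\R^k$. So the centering shift is tame, which gives the norm and confinement bounds. Regularity is invariant under equivalence. The remark after Lemma~\ref{lem:loj}, applied to the pair $(E\circ\iota_*,A)$, therefore gives the lower bound on the discriminant.

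The same remark bounds the linear maps defining $\NF$, which depend only on $G^A$. Thus $\NF$ has tame norm in bounded degrees, and $\|T_{E^A}\|$ is tame.

\emph{Step 3: the test.}
Let $1/\delta$ be tame. By Lemma~\ref{lem:mom}, Chebyshev's inequality and a union bound, a tame number of samples estimates all moments of order at most $7D\mu^3$ to within $\delta/\Lambda$, with probability at least $1-\varepsilon/2$. We may therefore assume that
\[
\big|\hat J(T)^{1/2}-J(T)^{1/2}\big|\le\delta|T|\qquad\text{for all }T\in\cT .
\]
Fix a tame $\beta$ and a matrix $A$ as in Step 2. Let $\iota$ be $\iota_*$ or one of the $\iota_a$. Recall that $E^A$ has the same marginal as $E$, and hence the same $J$.

\emph{Completeness.} Every $T\in\cK$ has tame norm and satisfies $J(T)\le4\delta^2$. Let $r=T(\Gamma)1$, computed for $E^A$. Lemma~\ref{lem:key} gives $\|w(r)\|\le\Lambda\delta^{1/2}$. Wronskians commute with $\iota$, so $\|w(r\circ\iota)\|\le\Lambda\delta^{1/2}$ as well. Given any tame $1/\tau$, statement (i) yields a tame $1/\delta$ for which $\|r\circ\iota\|\le\tau$. Then $E^A\circ\iota$ passes the test.

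\emph{Soundness.} Since $J(T_{E^A})=0$, the operator $T_{E^A}/(2|T_{E^A}|)$ lies in $\cK$. Every $\tilde E$ that passes the test therefore satisfies
\begin{equation}\label{eq:sound}
\big\|T_{E^A\circ\iota}(\tilde\Gamma)1\big\|\le\Lambda\tau ,
\end{equation}
where $\Lambda$ depends on $\beta$ but not on $\tau$ or $\delta$.

\emph{Step 4: recovery.}
Set $s_1=s(1)$, $\beta=2Bs_1$ and $s_2=s(\beta)$. We choose the remaining parameters in the following order, each with a tame reciprocal.
\begin{enumerate}
\item Choose a target error $\xi\le\varepsilon$, small enough for Step 5.
\item Choose $\eta\le1/(2s_1)$ so small that, on $\cY^3_{s_2}$, a bound of $3\eta$ in the hypothesis of (iii) gives an error of at most $\xi/\Lambda$. Here $\Lambda$ is the interpolation loss described below.
\item Choose $\tau$ so small that the right side of Eqn.~(\ref{eq:sound}) is at most $\eta$, and so that (ii) gives an error below $\eta$ on $\cY^2_{s_1}$.
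\item Choose $\delta$ as required for completeness.
\end{enumerate}

Line 4 of the algorithm succeeds, because $E^{\Id}\circ\iota_*$ is feasible. By Eqn.~(\ref{eq:sound}) and (ii), its output satisfies
\[
\|\hat E_*-E^A\circ\iota_*\|<\eta
\]
for some invertible $A$. Comparing the terms of degree $D$ in $h$ gives
\[
|h|^D/(2s_1)\le G(Ah)\le2s_1|h|^D .
\]
Since $|h|^D/B\le G(h)\le B|h|^D$, we obtain $|A|,|A^{-1}|\le\beta$. So Steps 2 and 3 apply to this $A$, and we set $E'=E^A$.

For each $a$, the energy $E'\circ\iota_a$ is feasible in line 7. Any feasible $\hat E_a$ is within $2\eta$ of it on $z_3=0$. By Eqn.~(\ref{eq:sound}) and (iii),
\[
\|\hat E_a-E'\circ\iota_a\|\le\xi/\Lambda .
\]
Thus $\hat E_a((0,0,1),h)$ approximates $E'(a,h)$, with the same $E'$ for every $a$.

The coefficient of $h^\alpha$ in $E'$ is a polynomial in $v$ of degree at most $D-|\alpha|$. Newton's forward difference formula recovers it from its values at the points $a$ with $\sum_ia_i\le D-|\alpha|$, and amplifies errors by a tame factor. Hence $\|\hat E-E'\|\le\xi$.

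\emph{Step 5: the divergences.}
Put $\varrho=\hat E-E'$ and $E_\lambda=E'+\lambda\varrho$ for $0\le\lambda\le1$. If $\xi\le1/(2s_2)$, then by Eqn.~(\ref{eq:class}) all the $E_\lambda$ are confining and satisfy Lemma~\ref{lem:mom} uniformly. The sum of the two KL divergences between the joint densities is
\[
\Ex_{E'}\varrho-\Ex_{\hat E}\varrho\le\Lambda\xi .
\]
The marginal score of $E_\lambda$ is $-\Ex_\lambda[\nabla_vE_\lambda\mid v]$. Its derivative in $\lambda$ is
\[
-\Ex_\lambda[\nabla_v\varrho\mid v]+\operatorname{Cov}_\lambda(\nabla_vE_\lambda,\varrho\mid v),
\]
which has norm at most $\Lambda\xi(1+|v|)^C$. So the Fisher divergence is at most $\Lambda\xi^2$. These factors $\Lambda$ depend on $s_2$ but not on $\xi$. A tame choice of $1/\xi$ therefore gives all three bounds.

\emph{Step 6: running time.}
The empirical moments and the vectors $u,u'$ can be rounded to polynomially many bits without affecting the estimates above. The space $\cT$ has dimension $d^C$. The image of $\cK$ under $T\mapsto T\circ\iota$ is a possibly degenerate ellipsoid in a space of constant dimension, and one matrix inversion computes it. The searches in lines 4 and 7 are then first-order problems of fixed shape, so (F3) solves each in polynomial time. There are at most $d^C$ of them. Their algebraic outputs are rounded before interpolation. \qed

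\subsection{Proof of Corollary~\ref{cor:smooth}}
\label{app:smooth}

The perturbation has tame norm. It changes $F_0(x)$ by at most $\sigma(d+k)^{D/2}|x|^D$, so $F\ge|x|^D/(2B)$.

Restrict $F$ to the first two visible coordinates. Its discriminant is a polynomial in a constant number of the perturbations. Rescale these to $[-1,1]$. The top homogeneous part of this polynomial is then $\sigma^{\deg\disc}$ times a fixed nonzero form, independent of $E_0$. By equivalence of norms in constant dimension, its maximum absolute value on the cube is at least $\sigma^C/C$.

By (F1), $\Delta(E)\ge(\sigma\varepsilon)^C$ with probability at least $1-\varepsilon$. On this event $E$ is $(dB/(\sigma\varepsilon))^C$-bounded, and Theorem~\ref{thm:alg} applies. \qed

\end{document}
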